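# Anytime-valid Optimal Policy Identification: Correcting Only for the Survivors

Claude

*Autonomous unpublished manuscript*

## Abstract

Procedures that select the best of $m$ policies from logged bandit data usually divide their error budget among all $m$ candidates. We show that it suffices to correct for the policies that survive. Suppose one policy beats all but $k-1$ of the others in pairwise comparisons whose thresholds depend on $k$ but not on $m$. Then, with high probability, every policy it beats is truly worse. The number $k$ may be chosen after seeing the data, and no data are held out. The guarantee is nonasymptotic and uniform over time, and it allows arbitrary dependence among policies, adaptive logging, and exogenous drift in policy values. The same correction gives valid inference on the selected policy.

The resulting stopping time is governed by a Gaussian width in place of $(\log m)/\Delta_{\min}^2$. We prove a matching lower bound for every rule that is valid under drift, including rules tailored to the instance. On every i.i.d. instance with small gaps, our rule is within a factor $4+\varepsilon$ of the best such rule based on the same pseudo-outcomes, up to an additive iterated-logarithm term.

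## 1 Introduction

An organization that logs its treatment decisions can use the log to compare many alternative policies. Candidates are cheap to generate, since a grid of thresholds or a family of trained models can supply thousands. Usually only a few are serious contenders. The analyst wants to discard the others as data arrive and to stop when one policy remains.

Molitor (2026) formalizes this task for contextual bandit data whose logging policy the analyst does not control. For a class of $m$ policies, that paper builds a confidence sequence at level $\alpha/m$ for each policy value. It discards a policy when its interval lies below another. If values are constant in time and the best policy leads by $\Delta_{\min}$, the procedure stops after

$$
O\!\left(\frac{\log m+\log\log(1/\Delta_{\min})}{\Delta_{\min}^2}\right)
$$

observations. Under this rule, adding a hopeless candidate delays the comparison between the two best. This leaves three questions. Is the correction for $m$ necessary? How many observations does a given instance require? What remains possible when policy values change over time?

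The case for the correction looks strong. Among $m$ tied policies, the estimate of the empirical winner can be inflated by $\sqrt{2\log m}$ standard errors. However, when a policy leads only through noise, many others are typically close behind it. We prove a quantitative form of this statement for arbitrary bounded martingale noise. It lets the observed number of close competitors replace $m$.

### 1.1 Contributions

1. We construct an anytime-valid candidate set whose thresholds do not involve $m$ (Theorem 1). Reducing the class to $k$ policies costs a correction polynomial in $k$, and declaring a single winner costs no correction for the size of the class. The same correction protects any confidence statement about the selected policy.

2. We bound the time needed to reduce the class to any given shortlist (Theorem 2). For a single winner, the leading term is $\big(\sqrt\gamma+\sqrt{2\rho\log(1/\alpha)}\big)^2$. Here $\gamma$ is a squared Gaussian width and $\rho$ is the largest ratio of variance to squared gap.

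3. We show that, for small gaps, every rule valid under drift needs about $\max\{\gamma,\,2\rho\log(1/\alpha)\}$ observations, even on an instance that does not drift (Theorem 3). One rule is therefore optimal on all these instances, up to a constant factor and an iterated-logarithm term (Corollary 1).

### 1.2 Related work

**Rank verification and model confidence sets.** The closest earlier results show that a single empirical winner can be verified by unadjusted two-sided tests at a fixed sample size. Gutmann and Maymin (1987) treat independent observations, Hung and Fithian (2019) a class of exponential families, and Sood (2025) Gaussian vectors with arbitrary known covariance. Our case $k=1$ extends this phenomenon to nonparametric martingale data with estimated variances. To our knowledge, the result for general $k$ is new even for Gaussian vectors.

Step-down and locally simultaneous methods also adapt to the number of contenders (Hansen et al., 2011; Zrnic and Fithian, 2024a,b), but they start from a threshold that is simultaneous over the whole class. Selecting on one sample and testing on another avoids that threshold for stationary data (Karnin, 2016; Kim and Ramdas, 2025). We use every observation for both purposes.

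**Best-arm and policy identification.** Garivier and Kaufmann (2016) determine the complexity of best-arm identification as $\alpha\to0$. Aronow et al. (2026) treat fixed $\alpha$ for independent, actively sampled arms. The quantities $\gamma$ and $\rho$ come from Katz-Samuels et al. (2020), whose lower bound involving $\gamma$ applies to the non-interactive maximum likelihood rule. Ours applies to all sequential rules that are valid under drift. Abbasi-Yadkori et al. (2018) and Zierahn et al. (2026) study active identification with non-stationary rewards.

**Anytime-valid inference.** We use the scalar techniques of Howard et al. (2021) and the off-policy framework of Waudby-Smith et al. (2024). Arnold et al. (2024) construct sequential model confidence sets, including for time-varying targets, with adjustments that depend on $m$. Cho and Kallus (2026) give anytime-valid sets for the best arm with asymptotic error guarantees.

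## 2 Setup and background

### 2.1 Contextual bandit setup

In round $t$, a context $X_t$ arrives, an action $A_t$ from a finite set is drawn from $h_t(\cdot\mid X_t)$, and a reward $R_t\in[0,1]$ is recorded. Let $\mathcal H_t$ be the history through round $t$. The logging policy $h_t$ may depend on $\mathcal H_{t-1}$ in any way. The candidate class $\Pi$ is finite, with $m=|\Pi|\ge2$.

### 2.2 Policy values and the target of inference

The value of $\pi$ in round $t$ is $\nu_t(\pi)=\mathbb E_\pi[R_t\mid\mathcal H_{t-1}]$. Our target is the set of policies with the best average value so far:

$$
\bar\nu_t(\pi)=\frac1t\sum_{s\le t}\nu_s(\pi),\qquad \Pi_t^\star=\operatorname*{arg\,max}_{\pi\in\Pi}\bar\nu_t(\pi).
$$

When values are time-invariant we write $\nu$ and $\Pi^\star$.

### 2.3 Doubly robust pseudo-outcomes

Let $\hat r_t\in[0,1]$ be any reward model fitted on $\mathcal H_{t-1}$. The doubly robust pseudo-outcome (Dudík et al., 2011) is

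$$
\phi_t(\pi)=\sum_a\pi(a\mid X_t)\hat r_t(X_t,a)+\frac{\pi(A_t\mid X_t)}{h_t(A_t\mid X_t)}\big(R_t-\hat r_t(X_t,A_t)\big).
$$

Write $D_t(\pi,\pi')=\phi_t(\pi)-\phi_t(\pi')$.

**Assumption 1 (Exogenous drift and bounded differences).** *The values $\nu_t(\pi)=\mathbb E[\phi_t(\pi)\mid\mathcal H_{t-1}]$ are nonrandom. There are known constants $b_t>0$ such that $|D_s(\pi,\pi')|\le b_t$ for all $s\le t$ and all $\pi,\pi'$.*

The values may change arbitrarily between rounds, provided they do not react to the logged history. If all logging probabilities through round $t$ are at least $\eta_t$, we may take $b_t=1+1/\eta_t$, so exploration may decay. Validity uses only Assumption 1. It therefore also holds for other adapted score vectors, such as the negated losses of competing forecasts.

### 2.4 A scalar confidence bound

For $\delta\in(0,1/2]$, define

$$
\ell_t(\delta)=y+\log y,\qquad\text{where } y=\log\frac{4\log(et)}{\delta}.
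$$

The following is a standard type of empirical Bernstein bound (compare Howard et al., 2021). Appendix A proves it with these constants.

**Proposition 1.** *Let $D_1,\dots,D_t$ be adapted with $|D_s|\le b$, and let $\ell=\ell_t(\delta)$. With probability at least $1-\delta$, for all $n\le t$,*

$$
\sum_{s\le n}\big(D_s-\mathbb E[D_s\mid\mathcal H_{s-1}]\big)\le\sqrt{2\ell\sum_{s\le n}D_s^2}+2b\ell .
$$

## 3 Anytime-valid optimal policy identification

### 3.1 Constructing an optimal policy set

Let $M_t=\lceil\log^2(et)\rceil$. Divide rounds $1,\dots,t$ into at most $M_t$ consecutive blocks of length $\lceil t/M_t\rceil$, the last possibly shorter. For a pair $(\pi,\pi')$, let $V_t=\sum_{s\le t}D_s(\pi,\pi')^2$, and let $V_t^{\max}$ be the largest contribution of one block to this sum. For $\delta\in(0,1]$, put $\ell=\ell_t(\delta/(2M_t))$ and $\ell'=\ell_t(\delta/(2t))$, and define

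$$
r_t(\pi,\pi';\delta)=\sqrt{2\ell V_t}+\sqrt{2\ell'V_t^{\max}}+2b_t(\ell+\ell'+1). \tag{1}
$$

For nondegenerate i.i.d. data with constant $b_t$, the first term dominates as $t$ grows. It has the form of the usual radius for one prespecified comparison.

We say that $\pi$ **beats** $\pi'$ at level $\delta$ if $\sum_{s\le t}D_s(\pi,\pi')>r_t(\pi,\pi';\delta)$. Let $\mathcal N_t(\pi;\delta)$ be the set of policies that $\pi$ does not beat, including $\pi$ itself. These are the survivors of the comparison with $\pi$.

Choose nonrandom $\alpha_t\ge0$ with $\sum_t\alpha_t\le\alpha<1$, and set

$$
\delta_{t,k}=\frac{\alpha_t}{2k(k+1)^3}.
$$

Call $(t,k,\pi)$ a **certificate** if $\alpha_t>0$ and $|\mathcal N_t(\pi;\delta_{t,k})|\le k$. The candidate set is

$$
S_t=\bigcap_{(k,\pi):\ (t,k,\pi)\text{ is a certificate}}\mathcal N_t(\pi;\delta_{t,k}),
$$

with $S_t=\Pi$ if $\alpha_t=0$. This set always contains the empirical leader.

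**Theorem 1 (Correcting only for the survivors).** *Suppose Assumption 1 holds.*

*(a) With probability at least $1-\alpha$, every certificate $(t,k,\pi)$ satisfies*

$$
\bar\nu_t(\pi')<\bar\nu_t(\pi)\quad\text{for all }\pi'\notin\mathcal N_t(\pi;\delta_{t,k}).
$$

*In particular, $\mathbb P(\Pi_t^\star\subseteq S_t\text{ for all }t\ge1)\ge1-\alpha$.*

*(b) Let $\psi_t(\pi)$ be any nonrandom parameters. Let $C_t(\pi;\delta)$ be confidence sets, possibly computed from the same data, with $\mathbb P(\psi_t(\pi)\notin C_t(\pi;\delta))\le\delta$ for each fixed $t,\pi,\delta$. With probability at least $1-\alpha$, every certificate $(t,k,\pi)$ satisfies $\psi_t(\pi)\in C_t(\pi;\delta_{t,k})$.*

Part (b) addresses the winner's curse. An interval for the selected policy's value, cost or side effects needs a correction only for its observed close competitors.

The proof, in Appendix A, has two steps. The first treats $k=1$. Reveal the observations one at a time, replacing those not yet revealed by their means, and track the leading policy. This process starts at a true optimum and ends at the empirical winner. A false winner must therefore have been level with, or behind, some other policy at an earlier moment. The pair is known when the lead changes, so the winner's later gain over that policy is the fluctuation of a single martingale.

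The second step reduces general $k$ to $k=1$ by deleting policies at random. This is the sampling technique of Clarkson and Shor (1989) from computational geometry. Both steps occur only in the analysis.

Taking $\alpha_t=\alpha/(t(t+1))$ updates the set in every round. To obtain an iterated-logarithm rate, from now on we use the checkpoints

$$
t_j=\lceil e^{\sqrt j}\rceil,\qquad \alpha_t=\sum_{j\ge1:\,t_j=t}\frac{\alpha}{j(j+1)}. \tag{2}
$$

The ratio of consecutive checkpoints tends to one. When values are time-invariant, the analyst can report $\bigcap_{s\le t}S_s$ in every round.

### 3.2 Stopping time and sample complexity

**Assumption 2 (Time-invariant values and bounded covariance).** *The values are time-invariant and $b_t=b$. There is a positive semidefinite matrix $\Sigma$ such that $\operatorname{Var}(c^\top\phi_t\mid\mathcal H_{t-1})\le c^\top\Sigma c$ for all $t$ and all $c\in\mathbb R^\Pi$ whose entries sum to zero.*

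The procedure does not use $\Sigma$. Fix $\pi^\star\in\Pi^\star$, let $\Delta_\pi=\nu(\pi^\star)-\nu(\pi)$, and let $g\sim N(0,\Sigma)$. For a shortlist $G$ with $\Pi^\star\subseteq G\subsetneq\Pi$, define

$$
\gamma=\left(\mathbb E\max_{\pi\notin G}\frac{(g(\pi)-g(\pi^\star))_+}{\Delta_\pi}\right)^2,\qquad
\rho=\max_{\pi\notin G}\frac{\operatorname{Var}(g(\pi)-g(\pi^\star))}{\Delta_\pi^2},
$$

$$
B=\max\left\{\frac{2b}{\min_{\pi\notin G}\Delta_\pi},\ \sqrt\rho\right\}\ge2 .
$$

**Theorem 2 (Stopping time and sample complexity).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Suppose Assumptions 1 and 2 hold, and let $\alpha,\beta\in(0,1/2]$. With probability at least $1-\beta$, the time $\tau_G=\inf\{t:S_t\subseteq G\}$ satisfies*

$$
\tau_G\le(1+\varepsilon)\left(\sqrt\gamma+\sqrt{2\rho\log\frac{|G|^4}{\alpha}}\right)^2+C_\varepsilon\left\{\rho\log\frac{\log(eB)}{\beta}+B\log\frac{mB}{\alpha\beta}\right\}.
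$$

The proof is in Appendix B. The class size appears explicitly only in the last term, which scales with the inverse gap rather than its square.

When $\pi^\star$ is unique, take $G=\{\pi^\star\}$. The theorem then bounds the identification time $\tau=\inf\{t:|S_t|=1\}$. We use this choice of $G$ from here on.

### 3.3 Instance optimality

We state the lower bound in a form that covers several kinds of data. Each round produces a *record* $U_t$ in a measurable space. A known map $y$ assigns to each record a vector in $\mathbb R^\Pi$ whose coordinates differ by at most $b$. The values are $\nu_t=\mathbb E\,y(U_t)$.

A rule consists of a stopping time $\tau'\ge1$ and an output $\hat\pi$, and may use independent randomization. Call it **valid under drift** if, for every sequence of independent records with arbitrary laws,

$$
\mathbb P\big(\tau'<\infty,\ \Pi^\star_{\tau'}\ne\{\hat\pi\}\big)\le\alpha .
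$$

Now fix an instance in which the records are i.i.d. with law $P$ and $\pi^\star$ is unique. Let $T^\star$ be the least $n$ such that some rule valid under drift has $\mathbb P_P(\tau'\le n)\ge1/2$. This rule may be designed with full knowledge of $P$. Compute $\gamma,\rho,B$ from $\Sigma=\operatorname{Cov}_P\,y(U)$.

**Theorem 3 (Lower bound for every rule).** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, if $\alpha\le1/20$ and*

$$
B\log(mB)\le c_\varepsilon\rho, \tag{3}
$$

*then $T^\star\ge\rho/100$ and*

$$
T^\star\ge(1-\varepsilon)\max\{\gamma,\ 2\rho\log(1/\alpha)\}-C_\varepsilon\rho .
$$

Condition (3) is an explicit small-gap condition. If the comparison with the runner-up has variance bounded away from zero, it holds once $\Delta_{\min}\log(m/\Delta_{\min})$ is small enough.

The proof is in Appendix C. Every realized sequence of records is itself a possible drifting environment. A valid rule therefore cannot select $\pi^\star$ unless $\pi^\star$ leads empirically, and reaching that lead takes about $\gamma$ rounds.

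**Corollary 1 (Instance optimality).** *Let $\alpha\le1/20$ and $\beta\le1/2$, and suppose (3) holds with a sufficiently small constant.*

*(a) Suppose the vectors $\phi_t$ are i.i.d., and take them as the records. With probability at least $1-\beta$,*

$$
\tau\le(4+\varepsilon)\,T^\star+C_\varepsilon\,\rho\log\frac{\log(eB)}\beta .
$$

*The factor $4+\varepsilon$ improves to $1+\varepsilon$ if $\gamma/(\rho\log(1/\alpha))$ is sufficiently large or sufficiently small.*

*(b) Suppose the contexts and potential rewards $(X_t,(R_t(a))_a)$ are i.i.d., and take them as the records, with $y(U)(\pi)=\sum_a\pi(a\mid X)R(a)$. Couple the potential rewards independently given $X$, which does not affect the law of the log. Suppose $\operatorname{Var}(R(a)\mid X)\ge v_0>0$, and let the logger be any adaptive algorithm with $h_t\ge\eta>0$. Put $\Lambda=1/(\eta v_0)$, and take $B=\max\{2(1+1/\eta)/\Delta_{\min},\sqrt{\Lambda\rho}\}$ here and in (3). With probability at least $1-\beta$,*

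$$
\tau\le C\Lambda\left(T^\star+\rho\log\frac{\log(eB)}\beta\right)
$$

*for a universal constant $C$.*

By Theorem 1, our rule is valid under drift in both settings. In (b), the competing rule sees every potential reward. The comparison therefore includes all drift-valid rules for logged data, even those that control the logger. An iterated logarithm is known to be unavoidable for a single rule that must handle all gaps (Farrell, 1964).

## 4 Illustrative examples

### 4.1 Gaussian estimates at a fixed sample size

The survivor correction has a particularly simple form for Gaussian data. Let $\bar\Phi$ be the standard normal upper tail.

**Proposition 2.** *Let $Y\sim N(\nu,\Sigma)$ in $\mathbb R^\Pi$. For distinct policies, suppose $Y(\pi)-Y(\pi')$ has standard deviation $d(\pi,\pi')>0$. Fix $u>0$ and $k\ge1$, and say that $\pi$ beats $\pi'$ if $Y(\pi)-Y(\pi')>u\,d(\pi,\pi')$. Consider the event that some policy beats all but at most $k-1$ of the others, and beats a policy whose mean is at least its own. This event has probability at most*

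$$
\tfrac{e^2}{2}(k+1)^2\,\bar\Phi(u).
$$

The order $k^2$ is sharp. For $k+1$ independent coordinates with equal means and variances, inclusion–exclusion shows that the probability is asymptotic to $k(k+1)\bar\Phi(u)$ as $u\to\infty$.

For example, with $k=5$ fixed in advance and error probability $0.05$, the threshold $u=3.4$ is valid for every $m$ and every such covariance. A Bonferroni correction over all ordered pairs of a million policies requires $u\approx7.4$.

### 4.2 One close competitor

Suppose each $g(\pi)-g(\pi^\star)$ has variance at most $v$. Order the gaps as $\Delta_{(1)}\le\Delta_{(2)}\le\cdots$. Summing Gaussian tail bounds gives

$$
\gamma\le Cv\max_j\frac{\log(j+1)}{\Delta_{(j)}^2}.
$$

If $\Delta_{(2)}\ge\Delta_{\min}\sqrt{\log m}$, then for fixed $v,b,\alpha,\beta$, Theorem 2 gives

$$
\tau=O\!\left(\frac{\log\log(1/\Delta_{\min})}{\Delta_{\min}^2}+\frac{\log(m/\Delta_{\min})}{\Delta_{\min}}\right).
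$$

The leading term is that of a two-policy comparison. The analyst does not need to know which two policies matter.

## 5 Broader impacts and limitations

These results let an analyst start from a large class without raising the threshold for the final comparison. There are three limitations.

First, our rule requires exogenous drift. To see this, give one policy the score zero in every round, and give all others independent random signs for $t/2$ rounds. Afterwards, give the current leader zero and the other randomly scored policies $-1$. If $m\gg2^{t/2}$, then with high probability the leader finishes at least $t/2$ ahead of everyone. Yet its average value equals that of the first policy.

Second, we need a known bound on the pseudo-outcome differences. When the weights are unbounded or drift reacts to the history, a union bound over the confidence sequences of Waudby-Smith et al. (2024) remains available.

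Third, the optimality statement concerns small gaps and rules valid under drift. It makes no claim about rules valid only for stationary data. We have not optimized the constants or run simulations, and a Bonferroni correction can be tighter for small classes.

## 6 Summary

The multiplicity cost of policy identification can be determined by the number of survivors, even when the same data determine which policies survive. This holds uniformly over time, under adaptive logging and exogenous drift. For small gaps, the resulting stopping time matches that of the best drift-valid rule on each i.i.d. instance, up to the factors and the iterated-logarithm term in Corollary 1.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Proposition 1

For $\lambda\in[0,1)$ and $z\ge-1$, Fan et al. (2015) show that

$$
\exp\{\lambda z+(\lambda+\log(1-\lambda))z^2\}\le1+\lambda z.
$$

Also, $-\lambda-\log(1-\lambda)\le\lambda^2/(2(1-\lambda))$. Write $Z_n$ for the centered sum and $V_n=\sum_{s\le n}D_s^2$. Taking $z=D_s/b$ shows that

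$$
\exp\left\{\frac{\lambda Z_n}{b}-\frac{\lambda^2V_n}{2(1-\lambda)b^2}\right\}
$$

is a supermartingale.

Since $y\ge\log8>2$, we have $2<\ell\le y^2$. Put $x=\ell-1$ and $\lambda=1/(1+q)$ with $q>0$. By Ville's inequality, with probability at least $1-e^{-x}$,

$$
Z_n\le\frac{V_n}{2qb}+bxq+bx\quad\text{for all }n\le t. \tag{4}
$$

Define $\omega>0$ by $\cosh^2\omega=\ell/x$. Then $\omega\ge\tanh\omega=\ell^{-1/2}$. Apply (4) at $q=e^{2j\omega}$ for $0\le j\le\lceil(\log t)/(4\omega)\rceil$. The total failure probability is at most

$$
\big(2+\tfrac14\sqrt\ell\log t\big)e^{1-\ell}\le4\sqrt\ell\log(et)\,e^{-\ell}=\delta\sqrt\ell/y\le\delta .
$$

Let $q_*=\sqrt{V_n/(2x)}/b$, which is at most $\sqrt t$. If $q_*\ge1$, some grid point is within a factor $e^\omega$ of $q_*$. At that point, the first two terms of (4) sum to at most $\sqrt{2xV_n}\cosh\omega=\sqrt{2\ell V_n}$. If $q_*<1$, the choice $q=1$ gives $Z_n\le bx(q_*^2+2)\le\sqrt{2\ell V_n}+2b\ell$. ∎

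### A.2 Intermediate lemmas

Fix a time $t$ and a level $\delta$. A *lone winner* of $\Pi_0\subseteq\Pi$ is a member that beats every other member. It is *false* if it is not the unique maximizer of $\bar\nu_t$ on $\Pi_0$.

**Lemma 1.** *Under Assumption 1, any fixed $\Pi_0\subseteq\Pi$ has a false lone winner with probability at most $\delta$.*

*Proof.* We may assume $|\Pi_0|\ge2$. For $0\le s\le t$, define

$$
Y_s(\pi)=\sum_{i\le s}\phi_i(\pi)+\sum_{s<i\le t}\nu_i(\pi).
$$

This process is adapted because the values are nonrandom. The increment of $Y_s(\pi)-Y_s(\pi')$ is

$$
\xi_s(\pi,\pi')=D_s(\pi,\pi')-\mathbb E[D_s(\pi,\pi')\mid\mathcal H_{s-1}],\qquad|\xi_s|\le2b_t.
$$

Let $J_s$ maximize $Y_s$ on $\Pi_0$, breaking ties in a fixed order. Let $K_0$ maximize $Y_0$ on $\Pi_0\setminus\{J_0\}$. For $s\ge1$, set $K_s=J_{s-1}$ if $J_s\ne J_{s-1}$, and $K_s=K_{s-1}$ otherwise. The pair $(J_s,K_s)$ is $\mathcal H_s$-measurable, and its two members are distinct.

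Suppose $\pi$ is a false lone winner. Then $J_t=\pi$. Let $\sigma$ be the last time at which $J_s$ changes, with $\sigma=0$ if it never changes. Write $\pi'=K_t$. Then $(J_s,K_s)=(\pi,\pi')$ for all $s\in[\sigma,t]$.

If $\sigma\ge1$, then $\pi'$ led at time $\sigma-1$, so $Y_{\sigma-1}(\pi)\le Y_{\sigma-1}(\pi')$. If $\sigma=0$, then $\pi$ maximizes $Y_0=t\bar\nu_t$ but not uniquely, so $Y_0(\pi)=Y_0(\pi')$. With $\xi_0=0$, both cases give

$$
\sum_{s\le t}D_s(\pi,\pi')=Y_t(\pi)-Y_t(\pi')\le\sum_{s=\sigma}^t\xi_s(\pi,\pi'). \tag{5}
$$

For each fixed $i$, Proposition 1 applies to the adapted sequence $D_s(J_i,K_i)\mathbf 1\{s>i\}$. Apply it

- at level $\delta/(2t)$ for every $i\in\{1,\dots,t\}$, and
- at level $\delta/(2M_t)$ for each of the at most $M_t$ indices $i\ge0$ that immediately precede a block.

All these bounds hold together with probability at least $1-\delta$. Work on that event.

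Let $\sigma'$ be the last round of the block containing $\sigma$, with $\sigma'=0$ if $\sigma=0$. Split the right side of (5) into three parts:

- The term $s=\sigma$ is at most $2b_t$.
- The sum over $\sigma<s\le\sigma'$ is at most $\sqrt{2\ell'V_t^{\max}}+2b_t\ell'$, by the first family of bounds with $i=\sigma$.
- The sum over $\sigma'<s\le t$ is at most $\sqrt{2\ell V_t}+2b_t\ell$, by the second family with $i=\sigma'$.

Empty sums satisfy these bounds trivially. The total is at most $r_t(\pi,\pi';\delta)$, so $\pi$ does not beat $\pi'$. This is a contradiction. ∎

**Lemma 2.** *Let $\nu\in\mathbb R^\Pi$ be nonrandom, and let "beats" be a random irreflexive relation on $\Pi$. Suppose every fixed subset has a false lone winner, relative to $\nu$, with probability at most $\delta$. Let $\mathcal N(\pi)$ be the set of policies that $\pi$ does not beat. Then, for every $k\ge1$,*

$$
\mathbb P\big(\exists\,\pi,\pi':\ |\mathcal N(\pi)|\le k,\ \pi'\notin\mathcal N(\pi),\ \nu(\pi')\ge\nu(\pi)\big)\le\tfrac{e^2}4(k+1)^2\delta. \tag{6}
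$$

*Moreover, for any events $E_\pi$ with $\mathbb P(E_\pi)\le\delta$,*

$$
\mathbb P\big(\exists\,\pi:\ |\mathcal N(\pi)|\le k\text{ and }E_\pi\text{ occurs}\big)\le2ek\delta. \tag{7}
$$

*Proof.* Form $\Pi_0$ by keeping each policy with probability $p$, independently of the other policies and of the data. Conditioning on $\Pi_0$ shows that it has a false lone winner with probability at most $\delta$.

Now fix a data outcome in the event in (6), together with a pair $(\pi,\pi')$ that witnesses it. With probability at least $p^2(1-p)^{k-1}$, the set $\Pi_0$ contains $\pi$ and $\pi'$ and no member of $\mathcal N(\pi)\setminus\{\pi\}$. In that case $\pi$ is a false lone winner of $\Pi_0$. By Fubini's theorem, the probability in (6) is at most $\delta/[p^2(1-p)^{k-1}]$.

Take $p=2/(k+1)$. The factor $(1-p)^{k-1}$ equals $1$ for $k=1$, and equals $(1+\frac2{k-1})^{-(k-1)}\ge e^{-2}$ otherwise. This proves (6).

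For (7), a fixed subset has a lone winner $\pi$ for which $E_\pi$ occurs with probability at most $2\delta$. Indeed, that winner is either false or is the subset's unique maximizer, which is nonrandom. A policy witnessing the event in (7) is a lone winner of $\Pi_0$ with probability at least $p(1-p)^{k-1}$. For $p=1/k$, this is at least $1/(ek)$. Apply Fubini's theorem again. ∎

### A.3 Proof of Theorem 1

Whether $\pi$ beats $\pi'$ does not depend on which other policies are under consideration. Lemma 1 therefore supplies the hypothesis of Lemma 2, with $\nu=\bar\nu_t$ and $\delta=\delta_{t,k}$. The bounds in (6) and (7) are each at most $2(k+1)^2\delta_{t,k}$, and

$$
\sum_{t}\sum_{k\ge1}2(k+1)^2\delta_{t,k}=\sum_t\alpha_t\sum_{k\ge1}\frac1{k(k+1)}\le\alpha.
$$

Summing (6) gives the first claim in (a). On that event, a policy excluded from $S_t$ is strictly worse than some other policy, so it is not in $\Pi_t^\star$. Summing (7) with $E_\pi=\{\psi_t(\pi)\notin C_t(\pi;\delta_{t,k})\}$ gives (b). ∎

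### A.4 Proof of Proposition 2

Fix $\Pi_0$ with at least two members. Represent $Y$ as $Y_n$, where $Y_s=\nu+\sum_{i\le s}\xi_i$ and the $\xi_i$ are i.i.d. $N(0,\Sigma/n)$. Define $(J_s,K_s)$ as in Lemma 1, and set

$$
W_s=\sum_{i\le s}\frac{\xi_i(J_{i-1})-\xi_i(K_{i-1})}{d(J_{i-1},K_{i-1})}.
$$

The increments of $W$ are i.i.d. $N(0,1/n)$. Let $e_n$ be the maximum of $|\xi_i(\pi)-\xi_i(\pi')|/d(\pi,\pi')$ over all rounds and distinct pairs. Then $e_n\to0$ in probability.

By the argument for (5), a false lone winner implies $u<e_n+\max_{0\le s\le n}(W_n-W_s)$. By time reversal and Lévy's inequality, this maximum exceeds any $x>0$ with probability at most $2\bar\Phi(x)$. Letting $n\to\infty$ bounds the probability of a false lone winner by $2\bar\Phi(u)$. Now apply (6). ∎

## Appendix B. Proof of Theorem 2

### B.1 Intermediate lemma

We compare a martingale with a Gaussian vector through a smooth maximum, as in Chatterjee (2005) and Chernozhukov et al. (2013). The error is absorbed into a small change of covariance.

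**Lemma 3.** *Let $x_1,\dots,x_n$ be martingale differences in a Euclidean space of dimension at most $m$, with $\|x_s\|_\infty\le B$. Let $Z_n=\sum_{s\le n}x_s$. Let $\tilde g\sim N(0,\Gamma)$, where $\max_i\Gamma_{ii}\le B^2$. Fix $\zeta\in(0,1/8]$, and put*

$$
\theta=\zeta/B,\qquad\kappa=e^{5\zeta},\qquad F(z)=\theta^{-1}\log\sum_ie^{\theta z_i}.
$$

*(i) If every conditional covariance is at most $\Gamma$ in the semidefinite order, then $\mathbb Ee^{\lambda F(Z_n)}\le\mathbb Ee^{\lambda F(\sqrt{\kappa n}\,\tilde g)}$ for $0<\lambda\le\theta$.*

*(ii) If every conditional covariance equals $\Gamma$, then $\mathbb EF(Z_n)\ge\mathbb EF(\sqrt{n/\kappa}\,\tilde g)$.*

*Proof.* Let $\Psi=(e^{\lambda F}-1)/\lambda$, with $\Psi=F$ when $\lambda=0$. Differentiation gives

$$
v^\top\nabla^2\Psi(z)v=\sum_{i,j}w_{ij}(z)\left\{\tfrac{\theta-\lambda}2(v_i-v_j)^2+\lambda v_i^2\right\},
$$

where $\log w_{ij}(z)=\theta z_i+\theta z_j-(2\theta-\lambda)F(z)$. The terms in braces are nonnegative. The function $\log w_{ij}$ is concave, and its gradient has $\ell_1$ norm at most $4\theta$. Hence, for $\|x\|_\infty\le B$ and $s\ge0$,

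$$
e^{-4\zeta}\le\frac{w_{ij}(z+x)}{w_{ij}(z)}\le e^{4\zeta},\qquad
e^{-s\zeta^2}\le\frac{\mathbb Ew_{ij}(z+\sqrt s\,\tilde g)}{w_{ij}(z)}\le e^{8s\zeta^2}. \tag{8}
$$

The last upper bound uses the tangent plane of $\log w_{ij}$. The last lower bound uses Jensen's inequality and $\mathbb EF(z+\sqrt s\,\tilde g)\le F(z)+\theta sB^2/2$.

Put $\Psi_r(z)=\mathbb E\Psi(z+\sqrt r\,\tilde g)$ and $q_r=\operatorname{tr}(\Gamma\nabla^2\Psi_r)\ge0$. Then $\partial_r\Psi_r=q_r/2$. By (8), $e^{-s\zeta^2}q_r\le q_{r+s}\le e^{8s\zeta^2}q_r$. Since $\zeta\le1/8$, integration gives

$$
\Psi_{r+\kappa}-\Psi_r\ge\tfrac\kappa2e^{-\kappa\zeta^2}q_r\ge\tfrac12e^{4\zeta}q_r,\qquad
\Psi_{r+1/\kappa}-\Psi_r\le\tfrac1{2\kappa}e^{8\zeta^2}q_r\le\tfrac12e^{-4\zeta}q_r.
$$

By Taylor's theorem and the first part of (8), the conditional mean of $\Psi_r(z+x_s)-\Psi_r(z)$ is at most $\frac12e^{4\zeta}q_r(z)$ in case (i). It is at least $\frac12e^{-4\zeta}q_r(z)$ in case (ii).

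Thus $\Psi_{\kappa(n-s)}(Z_s)$ is a supermartingale in case (i). With $\lambda=0$, the process $\Psi_{(n-s)/\kappa}(Z_s)$ is a submartingale in case (ii). Compare $s=0$ with $s=n$. ∎

### B.2 Proof of Theorem 2

Fix $\zeta\in(0,1/8]$. Below, $C$ denotes constants depending only on $\zeta$. Let $k=|G|$ and $L=\log(2/\beta)$. Consider a fixed checkpoint $t$ and the level $\delta_{t,k}$.

For $\pi\notin G$, put $x_s(\pi)=1-D_s(\pi^\star,\pi)/\Delta_\pi$, and append one coordinate equal to zero. These are martingale differences bounded by $B$. The policy $\pi^\star$ beats $\pi$ exactly when

$$
t-Z_t(\pi)>r_t(\pi^\star,\pi;\delta_{t,k})/\Delta_\pi. \tag{9}
$$

If (9) holds for all $\pi\notin G$, then $(t,k,\pi^\star)$ is a certificate and $S_t\subseteq G$.

*The noise.* Apply Lemma 3(i) with $\tilde g(\pi)=(g(\pi)-g(\pi^\star))/\Delta_\pi$ and a zero coordinate. We have $\max_iz_i\le F(z)\le\max_iz_i+(\log m)/\theta$. The maximum of $\tilde g$ has mean $\sqrt\gamma$ and is sub-Gaussian with variance proxy $\rho$ (Boucheron et al., 2013, Chapter 5). Therefore

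$$
\log\mathbb Ee^{\lambda\max Z_t}\le\lambda\sqrt{\kappa t\gamma}+\frac{\lambda\log m}\theta+\frac{\lambda^2\kappa t\rho}2,\qquad0<\lambda\le\theta.
$$

Choose $\lambda=\min\{\theta,\sqrt{2L/(\kappa t\rho)}\}$. By Markov's inequality, with probability at least $1-\beta/2$,

$$
\max Z_t\le\sqrt{\kappa t}\,\big(\sqrt\gamma+\sqrt{2\rho L}\big)+\frac{B(\log m+2L)}\zeta. \tag{10}
$$

*The radius.* Each $D_s(\pi^\star,\pi)^2/\Delta_\pi^2$ lies in $[0,B^2]$ and has conditional mean at most $\rho+1$. For $z\in[0,1]$, we have $e^{\zeta z}\le1+\zeta(1+\zeta)z$. A Chernoff bound and a union bound then give, with probability at least $1-\beta/2$,

$$
\sum_{s\in I}\frac{D_s(\pi^\star,\pi)^2}{\Delta_\pi^2}\le(1+\zeta)(\rho+1)|I|+\frac{B^2}\zeta\log\frac{2m(t+1)}\beta
$$

for all $\pi\notin G$, where $I$ is any block or the whole of $\{1,\dots,t\}$.

By (2), $\alpha_t\ge\alpha/(2\log^4t)$. The quantities in (1) therefore satisfy

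$$
\ell\le(1+\zeta)\log(k^4/\alpha)+C\{1+\log\log(et)\},\qquad\ell'\le\ell+2\log t. \tag{11}
$$

Since $\ell\ge2$, it follows that $\ell'/M_t\le\ell/\log(et)$, which is at most $\zeta^2\ell$ for $t\ge C$. Each block has length at most $t/M_t+1$, and $\rho+1\le2B^2$. Substituting in (1), for $t\ge C$,

$$
\begin{aligned}
\frac{r_t}{\Delta_\pi}&\le(1+\zeta)^{3/2}\sqrt{2(\rho+1)t\ell}+CB\log\frac{mt}{\alpha\beta}\\
&\le\sqrt{2\kappa\rho t\ell}+\zeta t+CB\log\frac{mt}{\alpha\beta}.
\end{aligned} \tag{12}
$$

*Solving for $t$.* Let $A=\sqrt\gamma+\sqrt{2\rho\ell}+\sqrt{2\rho L}$. Combine (10) and (12) with $\sqrt{\kappa t}\,A\le(t+\kappa A^2)/2$. Then (9) holds for all $\pi\notin G$ whenever $t\ge C$ and

$$
(1-2\zeta)t>\kappa A^2+CB\log\frac{mt}{\alpha\beta}.
$$

Put $A_0=\sqrt\gamma+\sqrt{2\rho\log(k^4/\alpha)}$. By (11),

$$
A^2\le(1+\zeta)^2A_0^2+C\rho\{L+\log\log(et)\}.
$$

For any $t_0\ge1$, we have $\log t\le\log t_0+t/t_0$ and $\log\log(et)\le\log\log(et_0)+t/t_0$. Take $t_0$ to be a large enough constant multiple of $B^2$. Since $\rho+B\le2B^2$, the terms in $t/t_0$ then contribute at most $\zeta t$. It therefore suffices that

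$$
t\ge N:=\frac{\kappa(1+\zeta)^2}{1-3\zeta}A_0^2+C\left\{\rho\log\frac{\log(eB)}\beta+B\log\frac{mB}{\alpha\beta}\right\}.
$$

The expression in braces is at least one. After enlarging $C$, the requirement $t\ge C$ is automatic and there is a checkpoint in $[N,(1+\zeta)N]$. Apply the argument at that checkpoint, and choose $\zeta$ small in terms of $\varepsilon$. ∎

## Appendix C. Proof of Theorem 3

### C.1 The lower bound

Fix $\zeta\in(0,1/8]$, to be chosen small in terms of $\varepsilon$, and take $c_\varepsilon=\zeta$. Condition (3) gives $B\le\zeta\rho$ and $B\log m\le\zeta\rho$. Define $f_{\pi^\star}=0$ and

$$
f_\pi(U)=1+\frac{y(U)(\pi)-y(U)(\pi^\star)}{\Delta_\pi}\quad(\pi\ne\pi^\star),\qquad Z_t(\pi)=\sum_{s\le t}f_\pi(U_s).
$$

Under $P$, these functions have mean zero, are bounded by $B$, and have largest variance $\rho$. The policy $\pi^\star$ is the unique empirical leader at time $t$ exactly when $\max Z_t<t$.

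Take a rule valid under drift with $\mathbb P_P(\tau'\le n)\ge1/2$. Let $E_t=\{\tau'\le t,\ \hat\pi=\pi^\star\}$. Validity gives $\mathbb P_P(E_n)\ge0.45$.

*Step 1: a single competitor.* Choose $\pi$ with $\operatorname{Var}f_\pi=\rho$, and let $dQ=(1+f_\pi/\rho)\,dP$. This is a probability law because $f_\pi$ has mean zero and $|f_\pi|/\rho\le\zeta$. Since $\mathbb E_Qf_\pi=1$, the policies $\pi$ and $\pi^\star$ are tied under $Q$. Hence $\mathbb P_Q(E_t)\le\alpha$.

Under $P$, the variable $-\log(1+f_\pi/\rho)$ has mean at most $1/(2\rho(1-\zeta))$ and variance at most $2/\rho$. Chebyshev's inequality and a change of measure give

$$
\mathbb P_P(E_t)\le0.1+\alpha\exp\left\{\frac t{2\rho(1-\zeta)}+\sqrt{\frac{20t}\rho}\right\}. \tag{13}
$$

At $t_0=\lfloor\rho/100\rfloor$, the right side is below $0.2$, so $n>\rho/100$. At $t=n$, use $\sqrt{20n/\rho}\le\zeta n/(2\rho)+10/\zeta$. For small enough $\zeta$, this gives

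$$
n\ge(1-\varepsilon)\,2\rho\log(1/\alpha)-C_\varepsilon\rho.
$$

*Step 2: the output must lead empirically.* A deterministic sequence of records is a sequence of independent records, and its average values equal its empirical averages. Apply validity to each such sequence and integrate over $P$. This gives

$$
\mathbb P_P\big(\tau'<\infty,\ \hat\pi=\pi^\star,\ \max Z_{\tau'}\ge\tau'\big)\le\alpha.
$$

Together with Step 1, it follows that

$$
\mathbb P_P\big(\max Z_t<t\text{ for some }t\in(t_0,n]\big)\ge0.45-0.2-0.05=0.2. \tag{14}
$$

*Step 3: leading takes about $\gamma$ rounds.* Fix an integer $N\ge\rho$, and use $F$ and $\kappa$ from Lemma 3. Part (ii) of that lemma gives $\mathbb EF(Z_N)\ge\sqrt{N\gamma/\kappa}$.

The gradient $p(z)=\nabla F(z)$ is a probability vector. Its entries change by a factor of at most $e^{2\zeta}$ when $z$ moves by at most $B$ in the sup norm. By the mean value theorem and Jensen's inequality,

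$$
\{F(z+x)-F(z)\}^2\le e^{2\zeta}\sum_ip_i(z)x_i^2\qquad\text{for }\|x\|_\infty\le B.
$$

Apply the Efron–Stein inequality, comparing $F(Z_N)$ with its value when one record is omitted. This gives $\operatorname{Var}F(Z_N)\le2N\rho$. Also, $F(z)-\max z\le(B\log m)/\zeta\le\rho\le\sqrt{N\rho}$. By Chebyshev's inequality, with probability at least $0.98$,

$$
\max Z_N\ge W\sqrt N,\qquad\text{where }W=\sqrt{\gamma/\kappa}-11\sqrt\rho. \tag{15}
$$

Let $J$ maximize $Z_N$, breaking ties in a fixed order. It is a symmetric function of the first $N$ records. Given their unordered collection, the averages $Z_t(J)/t$ for $t\le N$ form a reverse martingale. They have mean $Z_N(J)/N$ and variance at most $(tN)^{-1}\sum_{s\le N}f_J(U_s)^2$.

Using $e^z\le1+(e-1)z$ on $[0,1]$ and Jensen's inequality,

$$
\mathbb E\max_\pi\frac1N\sum_{s\le N}f_\pi(U_s)^2\le(e-1)\rho+\frac{B^2\log m}N\le2\rho.
$$

Combine Doob's maximal inequality with (15). For any integer $1\le j\le N$ and any $x>0$,

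$$
\mathbb P_P\left(\frac{\max Z_t}t<\frac W{\sqrt N}-x\ \text{ for some }t\in[j,N]\right)\le0.02+\frac{2\rho}{jx^2}. \tag{16}
$$

Let $t_1=\lceil100\rho/\zeta^2\rceil$. If $W<101\sqrt{t_1}$, then $\gamma\le C_\varepsilon\rho$, and the claimed bound involving $\gamma$ is trivial.

Otherwise, suppose for contradiction that $n\le W^2/(1+\zeta)^2$. Apply (16) with $(N,j,x)=(t_1,\,t_0+1,\,100)$. If $n>t_1$, also apply it with $(N,j,x)=(n,\,t_1,\,\zeta)$. In both cases $W/\sqrt N-x\ge1$, and the right side of (16) is at most $0.04$. The probability in (14) is then at most $0.08$, a contradiction.

Hence $n>W^2/(1+\zeta)^2$. For small enough $\zeta$, this is at least $(1-\varepsilon)\gamma-C_\varepsilon\rho$. ∎

### C.2 Proof of Corollary 1

(a) We have

$$
\big(\sqrt\gamma+\sqrt{2\rho\log(1/\alpha)}\big)^2\le4\max\{\gamma,\ 2\rho\log(1/\alpha)\}.
$$

The ratio of the left side to the maximum tends to one when either term dominates. If (3) holds with constant $c$, then

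$$
B\log\frac{mB}{\alpha\beta}\le c\rho\left\{1+\log\frac1\alpha+\log\frac1\beta\right\}.
$$

Choose $c$ so that its product with the constant in Theorem 2 is at most $\varepsilon$. Combine Theorems 2 and 3, and rescale $\varepsilon$.

(b) For $c\in\mathbb R^\Pi$, put $u(x,a)=\sum_\pi c_\pi\pi(a\mid x)$. Given $X_t$ and $\mathcal H_{t-1}$, the variables $c^\top\phi_t$ and $c^\top y(U_t)$ have the same mean. The conditional variance of the first is at most $\eta^{-1}\sum_au(X_t,a)^2$. That of the second is at least $v_0\sum_au(X_t,a)^2$.

Since $\Lambda\ge1$, the law of total variance shows that Assumption 2 holds with the matrix $\Lambda\Sigma$ and $b=1+1/\eta$. Theorem 2 and (3) give, with probability at least $1-\beta$,

$$
\tau\le C\Lambda\left\{\gamma+\rho\log\frac1\alpha+\rho\log\frac{\log(eB)}\beta\right\}.
$$

The value of $B$ for the records is no larger than the one used here, so Theorem 3 applies. Its two bounds, with $\varepsilon=1/2$, give $\gamma+\rho\log(1/\alpha)\le CT^\star$. ∎
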